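\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\par\medskip}
\renewcommand{\baselinestretch}{1.15}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\PS}{\mathbb{P}_S}
\newcommand{\ES}{\mathbb{E}_S}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Stability of a Critically Loaded Queue Fed by Scheduled Traffic with Mixing Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a critically loaded single server queue whose customers have appointments, but miss their appointment times by random perturbations. For equally spaced appointments, constant service times and i.i.d.\ perturbations of finite mean, Araman and Glynn showed that the queue is stable exactly when the perturbations are bounded above. We allow appointment gaps and service times that form any stationary ergodic sequence, and perturbations that form any stationary $\phi$-mixing sequence independent of them. No mixing rate and no moment of the perturbations is assumed. The queue is then stable if and only if it is stable with punctual customers, lateness is bounded, and earliness has finite mean. For equally spaced appointments and constant service times, we also give a necessary and sufficient condition under strong mixing, make it explicit for aperiodic regenerative perturbations, and determine which marginal laws force stability and which force instability under strong mixing.
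\end{abstract}

\section{Introduction}

This paper concerns a single server queue whose customers come by appointment. Customer $n$ is booked for time $T_n$, needs $V_n$ units of service, and shows up at time $T_n+\xi_n$. The random variable (rv) $\xi_n$ is her \textit{perturbation}. When the appointments are equally spaced, the arrival stream is known as \textit{scheduled traffic}. If the service times are also constant, the system is the $S/D/1$ queue.

An operator who books appointments would like to sell all of the server's time, and needs to know whether congestion then stays under control. Two features of applications complicate this question. Appointment books contain slots of different lengths, and often several customers per slot. Delays are also correlated, since bad weather or a blocked road holds up many customers at once. Our aim is a stability criterion that allows for both features.

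The study of scheduled traffic goes back to \cite{Winsten59} and \cite{Mercer60}, and \cite{Kingman62} treated it in heavy traffic. At critical loading, \cite{Chen97} found that bounded perturbations leave the $S/D/1$ queue stable, while \cite{ACGX22} found that Pareto-like lateness does not. The closest work to ours is \cite{AG25}. Their Theorem~1 states that, for independent and identically distributed (i.i.d.) perturbations with $\e|\xi_0|<\infty$, the critically loaded $S/D/1$ queue is stable if and only if $\xi_0^+=\max(\xi_0,0)$ is bounded. For i.i.d.\ perturbations of infinite mean, \cite{AG12,AG23} obtain Gaussian limits for the arrival process under specific tail assumptions. Dependent perturbations appear in the literature on perturbed lattices, where \cite{DFHL24} and \cite{Flimmel25} study the variance of the number of points in a large window. We know of no earlier necessary and sufficient stability condition, in terms of the perturbations, for the dependent case.

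Our model is as follows. Under a probability $\Pro^0$, let $((\tau_n,V_n):n\in\Z)$ be a stationary ergodic sequence of non-negative appointment gaps and service times. The queue is always \textit{critically loaded}, meaning that
$$\e^0\tau_0=\e^0V_0=h\in(0,\infty).$$
We work with the time-stationary version $\Pro$. It is obtained by weighting $\Pro^0$ by $\tau_0/h$ and setting $T_0=-U\tau_0$ and $T_{n+1}=T_n+\tau_n$, with $U$ an independent uniform rv on $[0,1)$. Thus $T_0\le 0<T_1$. We call $((T_n,V_n):n\in\Z)$ the \textit{schedule}. The $S/D/1$ queue is the case $\tau_n=V_n=h$.

The perturbations $\xi=(\xi_n:n\in\Z)$ form a real-valued stationary sequence, independent of the schedule. Put
$$\alpha(k)=\sup|\Pro(A\cap B)-\Pro(A)\Pro(B)|,\qquad \phi(k)=\sup|\Pro(B\mid A)-\Pro(B)|,$$
where the suprema run over $A\in\sigma(\xi_n:n\le0)$ with $\Pro(A)>0$ and $B\in\sigma(\xi_n:n\ge k)$. Our standing assumption is that $\xi$ is \textit{strongly mixing}, that is, $\alpha(k)\to0$. If $\phi(k)\to0$, which is a stronger property, then $\xi$ is \textit{$\phi$-mixing}. Examples of the latter are i.i.d.\ sequences, $m$-dependent sequences, and functions of uniformly ergodic Markov chains; see \cite{Bradley05}.

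The net input process $X$ is defined by $X(0)=0$ and
$$X(t)-X(s)=\sum_{n}V_n\,I(s<T_n+\xi_n\le t)-(t-s),\qquad s<t.$$
A unit rate server that starts empty has workload $W(t)=\sup_{0\le s\le t}[X(t)-X(s)]$. The queue is \textit{stable} if $W(t)$ converges weakly to a finite-valued rv $W(\infty)$, and \textit{unstable} otherwise. The \textit{punctual queue} has the same schedule and $\xi_n\equiv0$; its net input and workload are written $X_0$ and $W_0$.

Theorem~\ref{th:main} shows that, for $\phi$-mixing perturbations, the queue is stable if and only if
$$\text{the punctual queue is stable},\qquad \xi_0^+\text{ is bounded},\qquad\text{and}\qquad \e\xi_0^-<\infty,$$
where $\xi_0^-=\max(-\xi_0,0)$. The schedule and the perturbations can therefore be checked separately, and only the marginal law of the perturbations matters. This contains the theorem of \cite{AG25}. It also shows that early arrivals alone can destabilize the queue, which cannot happen under their finite mean assumption.

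Section~\ref{sec:strong} treats the $S/D/1$ queue under strong mixing alone. Theorem~\ref{th:strong} gives a necessary and sufficient condition, and Theorem~\ref{th:regen} reduces it, for aperiodic regenerative perturbations, to a condition on one cycle. Theorem~\ref{th:marg} identifies exactly what the marginal law determines. In particular, every law whose mean is not $+\infty$ (an undefined mean is allowed) is the marginal of strongly mixing perturbations for which the queue is stable. So $\phi$-mixing cannot be weakened to strong mixing in Theorem~\ref{th:main}.

\section{The Main Result}

We begin with some standard facts; see \cite{Sigman95} and \cite{BB03}. The product of an ergodic sequence and a mixing one is ergodic, so the points $T_n$ with marks $(V_n,\xi_n)$ are stationary and ergodic under time shifts. By a \textit{stationary process} we mean one whose value at $t$ is a fixed measurable function of these marked points as seen from $t$. Such a process is ergodic. We have $T_n/n\to h$ a.s.\ as $|n|\to\infty$. Campbell's formula states that, for $f\ge0$,
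$$\e\sum_nf(T_n,V_n,\xi_n)=\frac1h\int_\R\e^0f(x,V_0,\xi_0)\,dx.$$
It shows that a bounded interval a.s.\ contains finitely many arrivals, and that $\e X(t)=0$. Hence $X(t)/t\to0$ a.s.

Let $W^*(t)=\sup_{s\le t}[X(t)-X(s)]$. As in \cite{Loynes62}, $W(t)$ has the law of $\sup_{-t\le s\le0}[-X(s)]$, which increases to $W^*(0)$. The event $\{W^*(0)<\infty\}$ is shift invariant. So either the queue is stable and $W(\infty)$ has the law of $W^*(0)$, or $W(t)\to\infty$ in probability. Adding a constant to all the perturbations only translates $W^*$ in time, and so affects neither stability nor the law of $W(\infty)$.

Our first proposition is essentially classical; compare \citet[Chapter~1]{Borovkov76}. It applies in particular to the punctual queue.

\begin{prop}\label{pr:cob}
(a) If the queue is stable, then a.s.\ $X(t)=W^*(t)-W^*(0)$ for all $t\in\R$, and $\liminf_{t\to\infty}W^*(t)=0$.

(b) Suppose that a.s.\ $X(t)=Z(t)-Z(0)$ for all $t$, where $Z$ is a finite-valued stationary process. Let $z\ge-\infty$ be the essential infimum of $Z(0)$. Then $W^*=Z-z$ a.s., so the queue is stable if and only if $z>-\infty$.
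\end{prop}

\begin{proof}
We start with (b). Almost surely $Z(s)\ge z$ for all rational $s$, and hence for all $s$ by right continuity. For each $x>z$, the ergodic theorem shows that $\{s:Z(s)<x\}$ is unbounded in both directions. So $\inf_{s\le t}Z(s)=z$ for every $t$, which gives (b), and also $\liminf_{t\to\infty}Z(t)=z$.

For (a), the process $R(t)=W^*(t)-X(t)=-\inf_{s\le t}X(s)$ is non-decreasing and has stationary increments. By the ergodic theorem, $(R(n)-R(0))/n$ converges a.s.\ to a limit with mean $\e[R(1)-R(0)]\in[0,\infty]$. This limit is zero, because $W^*(n)/n$ and $X(n)/n$ tend to zero in probability. Hence $R$ is a.s.\ constant, which is the first claim. Part (b) now applies with $Z=W^*$ and gives $z=0$, and the second claim follows.
\end{proof}

Following \cite{ACGX22}, we introduce the early work and the late work at time $t$,
$$\cE(t)=\sum_nV_nI(T_n+\xi_n\le t<T_n),\qquad \cL(t)=\sum_nV_nI(T_n\le t<T_n+\xi_n).$$
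These are stationary processes, possibly infinite, and Campbell's formula gives
\begin{equation}\label{eq:means}
\e\,\cE(0)=\e\xi_0^-,\qquad \e\,\cL(0)=\e\xi_0^+.
\end{equation}
Suppose that
\begin{equation}\label{eq:sub}
\xi_n/n\to0\quad\text{a.s.\ as }|n|\to\infty.
\end{equation}
By the Borel--Cantelli lemma, this holds whenever $\e|\xi_0|<\infty$. Both sums then have finitely many non-zero terms for every $t$, and $\cE(t)-\cL(t)=\sum_nV_n[I(T_n+\xi_n\le t)-I(T_n\le t)]$. Therefore, as in Proposition~2 of \cite{ACGX22},
\begin{equation}\label{eq:rep}
X(t)=X_0(t)+[\cE(t)-\cL(t)]-[\cE(0)-\cL(0)].
\end{equation}

Without (\ref{eq:sub}) this identity is unavailable, and we must rule out that infinitely many large perturbations offset one another. Write $\PS$ and $\ES$ for probability and expectation given the schedule. Under $\PS$ the $T_n$'s and $V_n$'s are constants and $\xi$ keeps its law. Whenever we fix a schedule, we discard a null set, so that the almost sure statements already proved hold $\PS$-a.s. Let
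$$B_n=\{T_n+\xi_n\le0\}\ \text{ for }n\ge1,\qquad B_n=\{T_n+\xi_n>0\}\ \text{ for }n\le0.$$
This is the event that customer $n$ is early, respectively late, at time $0$. The probability $p_n=\PS(B_n)$ tends monotonically to $0$ on each side of the origin. For a finite interval $J$ of integers, put $Y_J=\sum_{n\in J}V_nI(B_n)$. We call $J$ \textit{$\delta$-spread} if
$$\PS(Y_J=0)\ge\delta\qquad\text{and}\qquad\PS(Y_J\ge\delta)\ge\delta.$$

The next proof adapts the characteristic function approach of \cite{Esseen66} to the Kolmogorov--Rogozin inequality. It uses the following inequality of \cite{VR59}. If $g_1,\dots,g_m$ are complex rv's of modulus at most $1$ that depend on $\xi$ through successive index intervals lying at least $k$ apart, then
\begin{equation}\label{eq:VR}
\Big|\e\prod_{j=1}^mg_j-\prod_{j=1}^m\e g_j\Big|\le16(m-1)\alpha(k).
\end{equation}

\begin{prop}\label{pr:spread}
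Let $\xi$ be strongly mixing and let $\delta>0$. If, for almost every schedule, there are $\delta$-spread intervals at arbitrarily large distance from $0$, then the queue is unstable.
\end{prop}

\begin{proof}
Fix a schedule, and suppose first that there are such intervals arbitrarily far to the right. Let
$$\Lambda(t)=\sum_nV_nI(-t<T_n+\xi_n\le0)=t-X(-t).$$
For $n\ge1$, the $n$th term increases to $V_nI(B_n)$ as $t\to\infty$.

Fix integers $r,k\ge1$. Choose $\delta$-spread intervals $J_1,\dots,J_r$ with $\min J_1>k$ and $\min J_{j+1}>\max J_j+2k+1$. Let $\Delta$ consist of the $k$ integers on either side of each $J_j$. Since $|\Delta|=2kr$ and $p_n\to0$, we can take the intervals so far out that $\sum_{n\in\Delta}p_n\le1/k$. Deleting the terms with $n\in\Delta$ then changes $\Lambda(t)$ with probability at most $1/k$. The set $\Z\setminus\Delta$ consists of $2r+1$ intervals, more than $k$ apart, among which are the $J_j$'s. With $f_j(\theta)=\ES\exp(\ii\theta Y_{J_j})$, inequality (\ref{eq:VR}) therefore gives
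\begin{equation}\label{eq:cf}
\limsup_{t\to\infty}\big|\ES e^{\ii\theta\Lambda(t)}\big|\le\prod_{j=1}^r|f_j(\theta)|+32r\alpha(k)+2/k.
\end{equation}

Let $Y,Y'$ be independent copies of $Y_{J_j}$, and let $\nu_j$ be the law of $Y$ given $Y\ge\delta$. Keeping only the events on which one copy is $0$ and the other is at least $\delta$, we get
$$|f_j(\theta)|^2=1-\ES[1-\cos\theta(Y-Y')]\le1-2\delta^2\int(1-\cos\theta y)\,\nu_j(dy).$$
With $\nu=(\nu_1+\dots+\nu_r)/r$, the bound $1-x\le e^{-x}$ and Jensen's inequality yield
$$\prod_{j=1}^r|f_j(\theta)|\le\int e^{-r\delta^2(1-\cos\theta y)}\,\nu(dy).$$
Put $\kappa_r=\int_0^{2\pi}e^{-r\delta^2(1-\cos u)}du$, which tends to $0$ as $r\to\infty$. For $y\ge\delta$, periodicity gives
$$\int_{-1}^1e^{-r\delta^2(1-\cos\theta y)}d\theta\le\frac1y\Big(\frac y\pi+1\Big)\kappa_r\le(1+1/\delta)\kappa_r.$$
We integrate (\ref{eq:cf}) over $[-1,1]$, let $k\to\infty$, and then let $r\to\infty$. This shows that $\int_{-1}^1|\ES e^{\ii\theta\Lambda(t)}|\,d\theta\to0$ as $t\to\infty$.

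For $K\ge1$, the function
$$K\int_{-1/K}^{1/K}(1-K|\theta|)e^{\ii\theta y}d\theta=\left(\frac{\sin(y/2K)}{y/2K}\right)^2$$
is non-negative, and is at least $1/2$ for $|y|\le K$. Evaluating it at $y=\Lambda(t)-t$, we obtain
$$\PS(|X(-t)|\le K)\le2K\int_{-1}^1\big|\ES e^{\ii\theta\Lambda(t)}\big|\,d\theta\to0.$$

If instead the intervals lie arbitrarily far to the left, we use $\sum_nV_nI(0<T_n+\xi_n\le t)=t+X(t)$, whose $n$th term increases to $V_nI(B_n)$ for $n\le0$. The same argument gives $\PS(|X(t)|\le K)\to0$. Averaging over schedules, we find that $\Pro(|X(t)|+|X(-t)|\le K)\to0$ for every $K$. In a stable queue, however, $(X(t):t\in\R)$ is tight by Proposition~\ref{pr:cob}(a).
\end{proof}

We can now prove the stability criterion.

\begin{theorem}\label{th:main}
Consider a critically loaded stationary ergodic schedule, with stationary $\phi$-mixing perturbations that are independent of it. The queue is stable if and only if
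\begin{itemize}
\item[i.)] the punctual queue is stable;
\item[ii.)] $\xi_0^+$ is a bounded rv; and
\item[iii.)] $\e\xi_0^-<\infty$.
\end{itemize}
If one of these conditions fails, then $W(t)\to\infty$ in probability.
\end{theorem}

\begin{proof}
Suppose that i.)--iii.) hold. After subtracting a constant we may assume that $\xi_0\le0$, so that $\cL\equiv0$. By (\ref{eq:rep}) and Proposition~\ref{pr:cob}(a) for the punctual queue, $X(t)=Z(t)-Z(0)$ with
\begin{equation}\label{eq:Z}
Z=W_0^*+\cE\ge0.
\end{equation}
The queue is stable by Proposition~\ref{pr:cob}(b).

For the converse, suppose that the queue is stable, and fix $k\ge1$ with $\phi(k)\le1/8$.

\medskip\noindent\textit{Step 1: $\e|\xi_0|<\infty$.} We use an estimate of the kind that underlies the Borel--Cantelli lemma for $\phi$-mixing sequences (see \citealp{IT69}). For finitely many events $C_n\in\sigma(\xi_n)$ with $s=\sum_n\PS(C_n)$,
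\begin{equation}\label{eq:union}
\PS\Big(\bigcup_nC_n\Big)\ge\frac{s}{2(k+s)}.
\end{equation}
To see this, keep only a residue class modulo $k$ on which the probabilities sum to some $s'\ge s/k$. Let $u$ be the probability of the union over this class. Given $C_n$, the probability that no later event of the class occurs is at least $1-u-\phi(k)$. Splitting the union according to the last event that occurs gives $u\ge s'(1/2-u)$, and (\ref{eq:union}) follows.

Suppose that $\e\xi_0^-=\infty$. Choose $\varepsilon>0$ with $d=\Pro^0(V_0\ge\varepsilon)>0$, and fix a schedule. Since $T_n/n\to h$, we have $\sum_{n\ge1}p_n=\infty$. Put $w_n=I(V_n\ge\varepsilon)-d/2$. By the ergodic theorem there is a finite $c$ such that $w_1+\dots+w_n\ge dn/4-c$ for all $n\ge1$. As $p_n$ is non-increasing, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{n=1}^Np_nw_n\ge\frac d4\sum_{n=1}^Np_n-c\,p_1\to\infty.
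\end{equation}
Starting from an index beyond which $p_n\le1/4$, cut the positive integers into consecutive finite intervals $J$ with $1/4\le\sum_{n\in J}p_n\le1/2$. Each has $\PS(Y_J=0)\ge1/2$. By (\ref{eq:abel}), infinitely many of them satisfy $\sum_{n\in J}p_nw_n\ge0$, and hence $\sum_{n\in J}p_nI(V_n\ge\varepsilon)\ge d/8$. For these intervals, (\ref{eq:union}) applied to the events $B_n$ with $V_n\ge\varepsilon$ gives $\PS(Y_J\ge\varepsilon)\ge d/(18k)$. They are thus $\delta$-spread with $\delta=\min(\varepsilon,d/(18k))$, and Proposition~\ref{pr:spread} contradicts stability. If $\e\xi_0^+=\infty$, the same argument applies with $p_{-n}$ and $V_{-n}$ in place of $p_n$ and $V_n$.

\medskip\noindent\textit{Step 2: the punctual queue is stable.} After adding a constant to the perturbations, we may assume that $k\,\Pro(\xi_0\le0)\le1/8$. By Step~1, (\ref{eq:rep}) and Proposition~\ref{pr:cob}(a), the stationary process
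$$G=W^*-\cE+\cL$$
is finite and satisfies $G(t)-G(0)=X_0(t)$.

We claim that $G$ is a function of the schedule alone. The function $\psi(y)=\e\arctan(G(0)+y)$ is continuous and strictly increasing. Almost surely,
$$\frac1t\int_0^t\arctan(G(s)+y)\,ds\to\psi(y)$$
for all rational $y$, and hence for all real $y$, because both sides are $1$-Lipschitz in $y$. Taking $y=-G(0)$ gives $\psi(-G(0))=\lim_{t\to\infty}t^{-1}\int_0^t\arctan X_0(s)\,ds$. This proves the claim.

Fix a schedule. We show that $\PS(\cE(0)=0)>0$, using the induction from the local lemma of \cite{EL75}. For $j\ge1$, let $C_j$ be the union of the $B_n$'s with $(j-1)k<n\le jk$. Since $T_n>0$ for $n\ge1$, we have $\PS(C_j)\le1/8$. Since $\sum_{n\ge1}p_n<\infty$ by Step~1, there is an $m\ge2$ with $\PS(\bigcup_{j\ge m}C_j)\le1/8$. Replace $C_m$ by this union, and let $u_j$ be the probability that none of $C_1,\dots,C_j$ occurs. Then $u_0=1$ and $u_1\ge7/8$. For $2\le j\le m$,
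$$u_{j-1}-u_j\le\PS(C_1^c\cap\dots\cap C_{j-2}^c\cap C_j)\le\big(1/8+\phi(k)\big)u_{j-2}\le u_{j-2}/4.$$
So $u_{j-1}\ge u_{j-2}/2$ implies $u_j\ge u_{j-1}/2$, and by induction $\PS(\cE(0)=0)\ge u_m\ge2^{-m}$.

On the event $\{\cE(0)=0\}$ we have $G(0)=W^*(0)+\cL(0)\ge0$. Since $G(0)$ is constant under $\PS$, it follows that $G(0)\ge0$ for almost every schedule. The punctual queue is stable by Proposition~\ref{pr:cob}(b).

\medskip\noindent\textit{Step 3: $\xi_0^+$ is bounded.} Fix a schedule and put
$$\widehat W(t)=G(t)+\sum_{n\ge k}V_n\big[I(T_n+\xi_n\le t)-I(T_n\le t)\big].$$
Under $\PS$, this right continuous process is a function of $(\xi_n:n\ge k)$. For $t\ge T_k$,
\begin{equation}\label{eq:hat}
W^*(t)=\widehat W(t)-\sum_{n<k}V_nI(T_n+\xi_n>t).
\end{equation}
The last sum vanishes for all large $t$. Hence $\liminf_{t\to\infty}\widehat W(t)=0$ by Proposition~\ref{pr:cob}(a). Pick $j\le0$ with $V_j>0$, which exists by ergodicity. For $u$ large enough, the event
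$$C=\Big\{\inf_{T_k\le t\le u}\widehat W(t)<V_j\Big\}$$
has $\PS(C)\ge1/2$. If $\xi_0^+$ is unbounded, then $A=\{T_j+\xi_j>u\}$ has positive probability, and
$$\PS(A\cap C)\ge\PS(A)\big(1/2-\phi(k)\big)>0.$$
On $A\cap C$, identity (\ref{eq:hat}) makes $W^*(t)$ negative for some $t$, which is impossible. So i.)--iii.) are necessary. The last assertion of the theorem is the dichotomy noted before Proposition~\ref{pr:cob}.
\end{proof}

Condition i.) holds for every periodic booking template, including those with block appointments, and for every schedule with $\tau_n=V_n$. If $\tau_n=h$ and the $V_n$'s are i.i.d., it holds only when $V_0=h$ a.s., because a non-degenerate random walk with mean zero is unbounded above. So the critically loaded $S/G/1$ queue of \cite{AG25}, with no further moment assumptions, is stable if and only if $V_0=h$ a.s., $\xi_0^+$ is bounded, and $\e\xi_0^-<\infty$.

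The proof also bounds the cost of unpunctuality by a quantity that does not depend on the schedule.

\begin{corollary}
Suppose that the queue of Theorem~\ref{th:main} is stable, and let $b$ be the essential supremum of $\xi_0$. Then
$$\e W(\infty)\le\e W_0(\infty)+b-\e\xi_0,$$
with equality if the perturbations are i.i.d. (Infinite values are allowed.)
\end{corollary}

\begin{proof}
We may assume that $b=0$. By (\ref{eq:Z}) and Proposition~\ref{pr:cob}(b), $W^*=W_0^*+\cE-z$ with $z\ge0$, and (\ref{eq:means}) gives the inequality. For i.i.d.\ perturbations, $\PS(\cE(0)=0)\ge\prod_{n\ge1}(1-p_n)>0$, because each $p_n<1$ and $\sum_{n\ge1}p_n<\infty$. The rv $W_0^*(0)$ is a function of the schedule with essential infimum $0$. Hence $z=0$.
\end{proof}

\section{Strongly Mixing Perturbations}\label{sec:strong}

We now restrict attention to the critically loaded $S/D/1$ queue, and assume only strong mixing. A very late customer may now be systematically replaced by a very early one, so the criterion involves more than the law of $\xi_0$. In the proofs we take $h=1$, so that $T_n=n-U$.

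\begin{theorem}\label{th:strong}
The critically loaded $S/D/1$ queue with stationary strongly mixing perturbations is stable if and only if $\xi_n/n\to0$ a.s.\ as $|n|\to\infty$ and $(\cL(0)-\cE(0))^+$ is a bounded rv.
\end{theorem}

\begin{proof}
If (\ref{eq:sub}) holds, then (\ref{eq:rep}) gives $X(t)=Z(t)-Z(0)$ with $Z=W_0^*+\cE-\cL$, where $0\le W_0^*\le1$. By Proposition~\ref{pr:cob}(b), stability is then equivalent to boundedness of $(\cL(0)-\cE(0))^+$. It remains to show that stability implies (\ref{eq:sub}).

A bounded interval contains finitely many appointments and arrivals. So the event $\{\cE(0)=\infty\}$ is shift invariant and has probability $0$ or $1$. Suppose it has probability $1$, and fix a schedule. Then $\PS(\bigcup_{n\ge m}B_n)=1$ for every $m\ge1$. For any $m$ with $p_m\le1/4$, let $m'$ be the first index such that $\PS(B_m\cup\dots\cup B_{m'})\ge1/4$. This probability is at most $1/2$, so $\{m,\dots,m'\}$ is $1/4$-spread. By Proposition~\ref{pr:spread} the queue is unstable. Thus stability implies $\cE(0)<\infty$ a.s., and in the same way $\cL(0)<\infty$ a.s.

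The remaining step is a form of the zero--one law of \cite{Tanny74}. Since $\cL(0)<\infty$, the stationary ergodic sequence $H_n=\sup_{j\ge0}(\xi_{n-j}-j)$ is finite. Also $H_{n+1}-H_n+1\ge0$. The ergodic theorem for these non-negative rv's shows that $H_n/n$ has an a.s.\ limit, possibly infinite, as $n\to\infty$ and as $n\to-\infty$. Both limits are $0$, since $H_n/n\to0$ in probability. As $\xi_n\le H_n$, we get $\xi_n^+/n\to0$ a.s. The same argument with $\sup_{j\ge0}(-\xi_{n+j}-j)$, which is finite because $\cE(0)<\infty$, gives $\xi_n^-/n\to0$ a.s.
\end{proof}

The criterion becomes explicit when $\xi$ is \textit{regenerative}. By this we mean that $\xi$ is the stationary version of a concatenation of i.i.d.\ cycles $(\eta_1,\dots,\eta_\ell)$, where the length $\ell$ has finite mean and an aperiodic law. This covers all functions of stationary irreducible aperiodic Markov chains on a countable state space. A regenerative sequence is a function of a stationary aperiodic Harris chain, whose state is the remainder of the current cycle, and so it is strongly mixing; see \citet[Section~3]{Bradley05}.

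Let $a_1\le\dots\le a_\ell$ be the numbers $jh+\eta_j$, $1\le j\le\ell$, arranged in increasing order. Put
$$\Gamma=\max_{1\le j\le\ell}(a_j-jh),\qquad M=\max_{1\le j\le\ell}\eta_j^-.$$
Thus $\Gamma$ is the largest lateness in a cycle after its slots have been reassigned in order of arrival. For i.i.d.\ perturbations we can take $\ell=1$, and then $\Gamma=\eta_1$ and $M=\eta_1^-$.

\begin{theorem}\label{th:regen}
The critically loaded $S/D/1$ queue with regenerative perturbations is stable if and only if $\Gamma^+$ is a bounded rv and $\e M<\infty$.
\end{theorem}

\begin{proof}
Let $M_i$ be the value of $M$ in cycle $i$, where cycle $0$ contains customer $0$. Suppose that $\Gamma\le b$ a.s.\ and $\e M<\infty$. In every cycle, replace $\eta_j$ by $a_j-j$, which lies in $[-M,b]$. The arrival process is unchanged and the new perturbations are regenerative. They satisfy (\ref{eq:sub}), because $M_i/i\to0$ a.s.\ as $|i|\to\infty$ and customer $n$ belongs to a cycle with $|i|\le|n|$. Their late work is at most $b^++1$. The queue is stable by Theorem~\ref{th:strong}.

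Conversely, suppose that the queue is stable. By Theorem~\ref{th:strong}, (\ref{eq:sub}) holds and the integer-valued rv $\cL(0)-\cE(0)$ has a finite essential supremum $m$. Put
$$D(t)=\sum_n\big[I(n\le t)-I(n+\xi_n\le t)\big]=\cL(t-U)-\cE(t-U).$$
By right continuity and the ergodic theorem, a.s.\ $D(t)\le m$ for all $t$, and $D(t)=m$ for arbitrarily large rational $t$.

From now on we condition on the event that a cycle begins with customer $1$. This event has positive probability, so the above statements remain true, and the cycles are now i.i.d. By (\ref{eq:sub}) and the law of large numbers for the cycle lengths, $M_i/i\to0$ a.s. The second Borel--Cantelli lemma then gives $\e M<\infty$.

Write $D=D_-+D_+$, where $D_-$ is the sum over $n\le0$ and $D_+$ is the sum over $n\ge1$. These two processes are independent. Let $(\eta_1,\dots,\eta_\ell)$ be the cycle that ends with customer $0$. For its customers, the values of $n+\xi_n$ are the numbers $a_j-\ell$. For $t\ge0$,
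$$D_-(t)=\#\{n\le0:n+\xi_n>t\}\ge0,$$
and this vanishes for large $t$. So there is a rational $b>0$ such that $D_+(b)=m$ with positive probability. Since $D(b)\le m$, independence forces $D_-(b)=0$ a.s. In particular,
\begin{equation}\label{eq:last}
a_\ell\le\ell+b\quad\text{a.s.}
\end{equation}

Next choose an integer $c\ge1$ such that $D_+(0)\ge m-c$ with positive probability. For $t\le0$ we have $D_+(t)\ge D_+(0)$, and so $D_-(t)\le m-D_+(0)$. By independence, $\sup_{t\le0}D_-(t)\le c$ a.s. Let $1\le j\le\ell-c$ and $t=j+c-\ell$. Customers from earlier cycles make non-negative contributions to $D_-(t)$, so
$$c\ge D_-(t)\ge j+c-\#\{i:a_i\le j+c\}.$$
Hence $a_j\le j+c$. If $j>\ell-c$, then (\ref{eq:last}) gives $a_j\le j+c+b$. Therefore $\Gamma\le b+c$ a.s.
\end{proof}

Our last result says exactly how much can be inferred from the law of a single perturbation.

\begin{theorem}\label{th:marg}
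Fix the law $F$ of $\xi_0$, and consider the critically loaded $S/D/1$ queue with stationary strongly mixing perturbations having marginal $F$.
\begin{itemize}
\item[i.)] If $\xi_0^+$ is bounded and $\e\xi_0^-<\infty$, then every such queue is stable.
\item[ii.)] If $\e\xi_0^+=\infty$ and $\e\xi_0^-<\infty$, then every such queue is unstable.
\item[iii.)] In all other cases, the queue is unstable for i.i.d.\ perturbations with law $F$, and stable for some regenerative perturbations with marginal $F$.
\end{itemize}
\end{theorem}

\begin{proof}
In case i.), (\ref{eq:sub}) holds and $\cL(0)$ is bounded, so Theorem~\ref{th:strong} applies. In a stable queue, Theorem~\ref{th:strong} gives $\cL(0)\le\cE(0)+m$ for a constant $m$. By (\ref{eq:means}), $\e\xi_0^+\le\e\xi_0^-+m$, which proves ii.). The first claim of iii.) follows from Theorem~\ref{th:main}.

For the second claim, note that $\e\xi_0^+<\infty$ or $\e\xi_0^-=\infty$. Let $\mu$ be the law of $\lfloor\xi_0\rfloor$. It is enough to construct cycles that have marginal $\mu$ and satisfy the conditions of Theorem~\ref{th:regen}. Indeed, we can then replace each entry $i$ by an independent draw from $F$ conditioned on $[i,i+1)$, which changes $\Gamma$ and $M$ by at most $1$.

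Choose $i_0$ with $\mu(i_0)>0$, and let $\lambda$ be $\mu$ with its mass at $i_0$ halved. There is an integer $b\ge0$ such that
$$\sum_{x\ge1}x\,\lambda(b+x)\le\sum_{y\ge1}y\,\lambda(b-y).$$
If $\e\xi_0^-=\infty$, any $b$ works. If $\e\xi_0^+<\infty$, the left side tends to $0$ and the right side to $\infty$ as $b\to\infty$.

We now split $\lambda$ into two-point laws centered at $b$, as in Skorokhod's embedding, and a remainder. Lay intervals of lengths $x\lambda(b+x)$, $x=1,2,\dots$, end to end starting from $0$. Do the same with the lengths $y\lambda(b-y)$, $y=1,2,\dots$. Let $q(x,y)$ be the length of the overlap between interval $x$ of the first family and interval $y$ of the second. Then
$$\sum_yq(x,y)=x\lambda(b+x),\qquad \rho_y:=\lambda(b-y)-\frac1y\sum_xq(x,y)\ge0.$$
Put $\rho_0=\lambda(b)$. We use the following cycles:
\begin{itemize}
\item for $x,y\ge1$, the cycle made of $y$ entries $b+x$ followed by $x$ entries $b-y$, with weight $q(x,y)/(xy)$;
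\item for $y\ge0$, the cycle made of $y+1$ entries $b-y$, with weight $\rho_y/(y+1)$;
\item the cycle with the single entry $i_0$, with weight $\mu(i_0)/2$.
\end{itemize}
For each integer $i$, the weighted number of entries equal to $i$ is $\mu(i)$. In particular, the weighted sum of the lengths is $1$. Normalizing the weights therefore gives a cycle law with $\e\ell<\infty$, whose stationary concatenation has marginal $\mu$. The length is aperiodic because $\ell=1$ has positive probability.

In a cycle of the first kind, the numbers $j+\eta_j$ are a rearrangement of $b+1,\dots,b+x+y$, so $\Gamma=b$. In the other two kinds, $\Gamma=b-y$ and $\Gamma=i_0$. Thus $\Gamma\le\max(b,i_0)$. Finally $M\le\ell+|i_0|$, so $\e M<\infty$.
\end{proof}

We close with two examples on the role of the mixing hypotheses. Both use the $S/D/1$ queue with $h=1$ and one independent fair coin toss per customer. In both, the customers merely exchange slots, so the workload is that of the punctual queue.

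In the first example, a customer whose coin shows tails is punctual, and a customer whose coin shows heads takes the slot of the next customer with heads. Lateness is unbounded, yet the queue is stable. The perturbations $(\xi_n:n\ge k)$ depend only on the tosses from $k$ on. Unless tosses $1,\dots,k-1$ are all tails, the perturbations $(\xi_n:n\le0)$ are determined by the tosses before $k$. So the reversed sequence $(\xi_{-n})$ is $\phi$-mixing, with coefficients at most $2^{1-k}$. \cite{AG25} observed that stability is not preserved by time reversal. This example shows that the dependence condition has a direction as well: Theorem~\ref{th:main} becomes false if past and future are interchanged in the definition of $\phi$.

In the second example, read heads and tails as left and right parentheses, as in the coding of \cite{Meshalkin59}, and let matching parentheses swap slots. Since simple random walk visits every level, each parenthesis has a partner and infinitely many pairs straddle the origin. Hence (\ref{eq:sub}) fails, although the queue is stable. These perturbations are a shift-equivariant function of an i.i.d.\ sequence, so they are stationary and ergodic. Strong mixing therefore cannot be replaced by ergodicity in Theorem~\ref{th:strong}.

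\end{document}
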